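# An entrywise relaxation method for sparse linear programs and matrix games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized method is proposed for linear programs that have an optimal primal-dual pair $z^*$. Each step processes one nonzero of the constraint matrix, chosen with a frequency that grows with the two variables it connects. The method meets an absolute tolerance $\varepsilon$ in every feasibility and complementarity condition after $\tilde O(Z+\Gamma\|z^*\|_1/\varepsilon)$ expected real-arithmetic operations. Here $Z$ is the size of the input, and $\Gamma\le d^{3/2}$ if all entries lie in $[-1,1]$ and each row and column has at most $d$ nonzeros. Matrix games of this sparsity are solved to accuracy $\varepsilon$ in $\tilde O(Z+d^{3/2}/\varepsilon)$ expected operations. For bounded $d$, this removes a factor $\sqrt Z$ from the $1/\varepsilon$ term of the best earlier bound known to us. In contrast, methods that communicate only between neighbouring rows and columns need $\Omega(Z^{1/4})$ rounds to meet a fixed absolute tolerance in the worst case, even if $d$, the data and the entries of $z^*$ are bounded.

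**Keywords:** Large-Scale Linear Programming, Sparsity, Matrix Games, Randomized Algorithms, Parallel Computing.

## 1. Introduction

Our aim is to estimate the work needed to satisfy all optimality conditions, each within a given tolerance, for the pair of linear programs

$$\min\{c^Tx:\ Ax\ge b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty\le c,\ y\ge 0\}.\tag{1.1}$$

Here $A\neq0$ is a large sparse $m\times n$ matrix. We put $N=m+n$, and let $Z$ be $N$ plus the number of nonzeros of $A$. Equations, free variables and bounds can be brought to this form in the usual way.

Kallio, Ruszczyński and Salo [11] sought a method whose speed depends on the sparsity of $A$ rather than on its size. They proved such a result for the asymptotic ratio of Jacobi iterations on one augmented Lagrangian, although the ratio also involves eigenvalues of column submatrices. Their experiments exposed a further obstacle. In the run they describe in detail, nine tenths of the sweeps came after the objective value had settled, when few rows and columns were still failing the optimality test. We show that a long tail of this kind cannot in general be avoided by methods based on sweeps, and that another method can nevertheless pass the test cheaply.

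Sparsity enters through one number. If $d_i$ and $d_j$ count the nonzeros in row $i$ and in column $j$, let

$$\Gamma=\max\Big\{\max_j\sum_i|a_{ij}|\sqrt{d_i},\ \ \max_i\sum_j|a_{ij}|\sqrt{d_j}\Big\}.\tag{1.2}$$

Sections 2 and 3 present the background and the method. Sections 4 and 5 prove linear convergence to the solution of a regularized problem. Section 6 shows that a step takes polylogarithmic amortized time.

The main results are in Section 7. Suppose that (1.1) has an optimal pair $z^*=(x^*,y^*)$. Theorem 3 shows that every feasibility and complementarity condition can be met within $\varepsilon$ in

$$\tilde O\big(Z+\Gamma\|z^*\|_1/\varepsilon\big)\tag{1.3}$$

expected operations. No condition number appears and no bound on $z^*$ has to be supplied. Call a family of problems *well scaled* if the entries of $A$, its row and column counts, and the entries of some optimal pair are bounded by a constant. For such families (1.3) is $\tilde O(N/\varepsilon)$, whereas the best earlier first-order bound known to us is $O(N^{3/2}/\varepsilon)$.

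Theorem 4 gives the bound $\tilde O(Z+\Gamma/\varepsilon)$ for matrix games. Thus a game with bounded entries and bounded row and column counts can be solved to accuracy $1/N$ in nearly linear time. Theorem 5 shows that local methods need $\Omega(N^{1/4})$ rounds on some well scaled problems, already for $\varepsilon=1/20$.

Operations are counted in exact real arithmetic, with comparisons, $\exp$, $\log$ and uniform random numbers at unit cost. The notation $\tilde O(Z+X)$ hides a factor polynomial in $\log(N+X)$. Our tolerances are absolute. Those of [11] are relative to the current iterate, with an absolute floor, and our lower bound is not claimed for them.

## 2. Preliminaries

Write $z=(x,y)\in R^N$ and

$$F(z)=Mz+q,\qquad M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

From now on $i$ and $j$ range over $1,\dots,N$, and $d_i$ counts the nonzeros in row $i$ of $M$. The matrix $M$ is skew-symmetric, and $\Gamma=\max_j\sum_i|M_{ij}|\sqrt{d_i}$.

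We call $z\ge0$ an *$\varepsilon$-solution* if

$$F_i(z)\ge-\varepsilon\ \text{ for all } i,\qquad F_i(z)\le\varepsilon\ \text{ whenever } z_i>0.\tag{2.1}$$

Equivalently, $z$ is an exact optimal pair for a problem with the same matrix, in which each entry of $b$ and $c$ has been changed by at most $\varepsilon$.

For $w\ge0$ and $z>0$, vectors or scalars, we use the divergence

$$D(w,z)=\sum_i\Big(w_i\log\frac{w_i}{z_i}-w_i+z_i\Big).$$

It satisfies

$$D(w,z')-D(w,z)=\langle\log z'-\log z,\ z'-w\rangle-D(z',z),\tag{2.2}$$

$$\|z\|_1\le2D(w,z)+2\|w\|_1,\tag{2.3}$$

$$\|w-z\|_1^2\le2(\|w\|_1+\|z\|_1)\,D(w,z).\tag{2.4}$$

Identity (2.2) follows by expansion. For (2.3), the scalar function $D(w,z)-z/2$ has infimum $-w\log2$ over $z>0$. For (2.4), combine $D(w,z)\ge\sum_i(\sqrt{w_i}-\sqrt{z_i})^2$ with the Schwarz inequality.

For $\delta>0$ we consider the regularized equation

$$F(z)+\delta\log z=0.\tag{2.5}$$

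Its solutions are the fixed points of $\Phi(z)=\exp(-F(z)/\delta)$. The following facts are standard.

**Proposition 1.** *For every $q$, equation (2.5) has a unique solution $\hat z>0$. Moreover, $D(z,\hat z)\le D(z,\Phi(z))$ for all $z>0$.*

*Proof.* After elimination of $y$, equation (2.5) is the stationarity condition for

$$c^Tx+\delta\sum_j(x_j\log x_j-x_j)+\delta\sum_i\exp\big((b-Ax)_i/\delta\big).$$

This function is strictly convex and coercive on $x\ge0$, and its slope in $x_j$ is $-\infty$ at $x_j=0$. It therefore has exactly one stationary point. Next, $\delta(\log\hat z-\log\Phi(z))=M(z-\hat z)$ is orthogonal to $z-\hat z$. Hence (2.2) gives $D(z,\Phi(z))=D(z,\hat z)+D(\hat z,\Phi(z))$. ∎

Let us compare (1.3) with earlier work. Denote by $L$ the largest Euclidean norm of a row or column of $A$, and let $d=\max_id_i$. The Schwarz inequality yields

$$\Gamma\le L\min\{d,\sqrt Z\},\qquad\Gamma\le d^{3/2}\max_{i,j}|a_{ij}|.\tag{2.6}$$

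The present successors of [11] are primal-dual first-order methods, surveyed in [16]. With Halpern's iteration [14] they reach (2.1) in $O(\|A\|_2\|z^*\|_2/\varepsilon)$ sweeps of cost $O(Z)$ each. By (2.6), $\Gamma\|z^*\|_1\le Z\|A\|_2\|z^*\|_2$, so (1.3) is never larger, up to logarithms. Rates of order $\log(1/\varepsilon)$ are also known, but they involve condition measures of the problem [6, 15]. Methods for $\ell_\infty$ regression [19, 20] make every constraint of a well scaled problem $\varepsilon$-feasible in $\tilde O(N/\varepsilon)$ operations. They control complementarity only in the aggregate, through the duality gap.

For matrix games, the mirror-prox method [17] takes $\tilde O(Z\max|a_{ij}|/\varepsilon)$ operations. The closest results to ours are those of Carmon, Jin, Sidford and Tian [3, 4]. The bounds in [4] are

$$\tilde O(Z+L^2/\varepsilon^2)\qquad\text{and}\qquad\tilde O(Z+L\sqrt Z/\varepsilon).$$

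By (2.6), our bound is never worse than the second, and it replaces $\sqrt Z$ by $d$ when $d$ is smaller. For bounded entries, bounded $d$ and $\varepsilon=1/N$, the best of these earlier bounds is $\tilde O(N^{3/2})$, and ours is $\tilde O(N)$.

Several ingredients of the method are borrowed. Sampling in proportion to exponential weights goes back to Grigoriadis and Khachiyan [9]. Stored values with an unbiased correction come from SAGA [7, 18]. Anchoring in entropic geometry is used in [2, 3], and single-entry sampling with implicitly maintained weights in [4]. Sparse randomized primal-dual updates appear in [1], and linear convergence under entropic regularization in [5]. What we add is a pairing of two operations on one matrix entry, such that the second pays for the entire variance of the first. The stored values can then be renewed one at a time, each at its own frequency.

## 3. Outline of the method

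The method solves (2.5), given a number $B$ intended as an upper bound on $\|\hat z\|_1$. For each ordered pair $(i,j)$ with $M_{ij}\ne0$, index $i$ keeps a possibly outdated copy $\xi_{ij}>0$ of $z_j$. Its estimate of $F_i(z)$ is

$$\tilde F_i=q_i+\sum_jM_{ij}\xi_{ij}.$$

Each such pair has a fixed weight and a variable frequency,

$$\omega_{ij}=\frac{|M_{ij}|\sqrt{d_i}}{\Gamma},\qquad\nu_{ij}=\Gamma\Big(\frac{z_i}{d_i}+\omega_{ij}(z_j+\xi_{ij})\Big).\tag{3.1}$$

Note that $\sum_i\omega_{ij}\le1$ and $|M_{ij}|\le\Gamma\omega_{ij}\le\Gamma$. We also set

$$\mu=\|z\|_1+\sum_{i,j}\omega_{ij}\xi_{ij},\qquad\ell=1+\log N,\qquad h=\frac1{2000\,\Gamma B\ell},\qquad T=\Big\lceil\frac4{h\delta}\Big\rceil.$$

The method starts from $z_i=B/N$ and repeats the following cycle.

**The Entrywise Relaxation Method**

**Initialization.** Set $\xi_{ij}=z_j$ for all pairs. Draw the length of the cycle uniformly from $\{1,\dots,T\}$.

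**Drift Phase.** For all $i$ set

$$\log z_i\leftarrow\frac{\log z_i-h\tilde F_i}{1+h\delta}.\tag{3.2}$$

If the number of drift phases has reached the drawn length, end the cycle with the current $z$.

**Overflow Test.** The method must stop with failure if $h\sum\nu_{ij}>1$. It is allowed to stop with failure only if $\mu>100B\ell$.

**Exchange Phase.** Select at most one pair, taking $(i,j)$ with probability $h\nu_{ij}$. With the current values on all right sides, set

$$\log z_i\leftarrow\log z_i+s_{ij},\qquad s_{ij}=-\frac{M_{ij}(z_j-\xi_{ij})}{\nu_{ij}},\tag{3.3}$$

$$z_j,\ \xi_{ij}\leftarrow\big(z_j\,\xi_{ij}^{\omega_{ij}}\big)^{1/(1+\omega_{ij})}.\tag{3.4}$$

Go to the Drift Phase.

A *step* consists of the last three items. The two requirements of the overflow test are compatible because $\sum\nu_{ij}\le2\Gamma\mu$. A concrete test is given in Section 6. The drift phase is formally a Jacobi sweep, but it will never be carried out explicitly.

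## 4. Expected descent

We measure progress by

$$V=D(\hat z,z)+\sum_{i,j}\omega_{ij}D(\hat z_j,\xi_{ij}).$$

The analysis rests on the following inequality, which has no second-order term.

**Lemma 1.** *An exchange on $(i,j)$ increases $V$ by at most $(z_i-\hat z_i)s_{ij}$.*

*Proof.* We omit the subscripts of $\omega$, $\xi$, $\nu$ and $s$. Since $M_{ii}=0$, we have $i\ne j$, so (3.3) and (3.4) affect different terms of $V$.

By (3.1), $|s|\le|M_{ij}|/(\Gamma\omega)\le1$. Thus (3.3) changes $V$ by

$$z_i(e^s-1)-\hat z_is\le(z_i-\hat z_i)s+z_is^2.$$

Also $\nu^2\ge4\Gamma^2z_i\,\omega(z_j+\xi)/d_i$ and $M_{ij}^2=\Gamma^2\omega^2/d_i$. Therefore

$$z_is^2\le\frac{\omega(z_j-\xi)^2}{4(z_j+\xi)}\le\frac\omega2\big(\sqrt{z_j}-\sqrt\xi\big)^2.\tag{4.1}$$

Operation (3.4) preserves $\log z_j+\omega\log\xi$, so the terms of $V$ that contain $\hat z_j$ keep their sum. If $\zeta$ denotes the common new value, $V$ changes by $(1+\omega)\zeta-z_j-\omega\xi$. Since $\omega\le1$, the weighted arithmetic-geometric mean inequality gives

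$$(1+\omega)\zeta\le(1-\omega)z_j+2\omega\sqrt{z_j\xi}$$

(this is the refined Young inequality of [12]). The change is therefore at most $-\omega(\sqrt{z_j}-\sqrt\xi)^2$, which outweighs (4.1). ∎

**Lemma 2.** *Suppose that a step passes the overflow test. Let $V$ and $V^+$ be the values before and after the step, and let $z$ be the point produced by its drift phase. Conditionally on the past,*

$$E\,V^+\le V-h\delta D(\hat z,z).$$

*Proof.* The drift phase changes the vector of logarithms by $-h(\tilde F+\delta\log z)$. By (2.2), it increases $V$ by at most

$$-h\langle\tilde F+\delta\log z,\ z-\hat z\rangle.$$

By Lemma 1, the expected increase in the exchange phase is at most

$$\sum_{i,j}h\nu_{ij}(z_i-\hat z_i)s_{ij}=-h\langle F(z)-\tilde F,\ z-\hat z\rangle.$$

We add these estimates, and use (2.5) at $\hat z$ and the skew-symmetry of $M$:

$$E\,V^+-V\le-h\delta\langle\log z-\log\hat z,\ z-\hat z\rangle=-h\delta\big(D(\hat z,z)+D(z,\hat z)\big).$$

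The assertion follows. ∎

## 5. Speed of convergence

We first show that overflow cannot occur while $V$ is moderate.

**Lemma 3.** *Let $\|\hat z\|_1\le B$. A step that starts with $V\le32B\ell$ passes the overflow test.*

*Proof.* At the start of the step, (2.3) and $\sum_i\omega_{ij}\le1$ give $\mu\le2V+4B\le68B\ell$. By (2.5),

$$-\tilde F_i=\delta\log\hat z_i+(M\hat z)_i-\sum_jM_{ij}\xi_{ij}\le\delta\log\hat z_i+\Gamma(B+\mu).$$

Hence the new value of $\log z_i$ in (3.2) is at most $\max(\log z_i,\log\hat z_i)+69/2000$. After the drift phase we thus have $\mu\le e^{69/2000}\cdot69B\ell<100B\ell$. ∎

**Theorem 1.** *Let $\|\hat z\|_1\le B$ and $k\ge1$. With probability at least $3/4$, the first $k$ cycles end without failure at a point $z^k$ such that*

$$D(\hat z,z^k)\le2^{3-k}B\ell.$$

*Proof.* Consider a cycle that starts at a point $w$. For the analysis, let it run for all $T$ steps. Denote by $V_t$ the value at the start of step $t$, by $V_{T+1}$ the final value, and by $w^t$ the point after the $t$th drift phase. The output of the cycle is $w^t$ for an independent uniform index $t$. Moreover, $V_1\le2D(\hat z,w)$.

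Let $\theta$ be the first $t\le T$ with $V_t>32B\ell$. If there is none, put $\theta=T+1$ and call the cycle *regular*. Lemmas 2 and 3 apply to every step before $\theta$, so

$$E\,V_\theta+h\delta\,E\sum_{t<\theta}D(\hat z,w^t)\le2D(\hat z,w).$$

Since $V\ge0$ and $h\delta T\ge4$, we obtain

$$P(\text{not regular})\le\frac{D(\hat z,w)}{16B\ell},\qquad E\big[D(\hat z,\text{output})\,1_{\text{regular}}\big]\le\frac12D(\hat z,w).$$

Let $G_k$ be the event that the first $k$ cycles are regular. At the starting point, $D(\hat z,z^0)\le B\log N+B=B\ell$. By induction,

$$E\big[D(\hat z,z^k)1_{G_k}\big]\le2^{-k}B\ell,\qquad1-P(G_k)\le\sum_{r\ge0}\frac{2^{-r}}{16}=\frac18.$$

By Markov's inequality, the probability that $G_k$ holds and $D(\hat z,z^k)>2^{3-k}B\ell$ is at most $1/8$. ∎

## 6. Implementation

**Implicit drift**

An exchange on $(i,j)$ alters only $z_i$, $z_j$, $\xi_{ij}$ and $\tilde F_i$. Between exchanges that involve an index $i$, the effect of $t$ drift phases on $u_i=\log z_i$ is

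$$u_i\ \mapsto\ -\tilde F_i/\delta+(1+h\delta)^{-t}\big(u_i+\tilde F_i/\delta\big).\tag{6.1}$$

We store $\tilde F_i$, together with the time and the value of the last explicit change of $u_i$. Any $z_i$ can then be evaluated in $O(1)$ operations. Observe that (6.1) is monotone in $t$.

**Upper estimates**

For each $i$ with $d_i\ge1$, let $\bar u_i=\max(u_i,\log(B/N))$. We keep a reference value $\rho_i$ with $|\bar u_i-\rho_i|\le1$ and put $\bar z_i=e^{\rho_i+1}$. Then

$$z_i\le\bar z_i\le e^2(z_i+B/N).\tag{6.2}$$

We reset $\rho_i=\bar u_i$ at the start of a cycle, after each exchange involving $i$, and whenever a drift phase makes $|\bar u_i-\rho_i|>1$. A reset of the last kind is called an *alarm*. After each reset, the time of the next alarm is found from (6.1) by bisection and stored in a heap.

**Sampling**

Define $\bar\nu_{ij}$ by (3.1) with $\bar z$ in place of $z$. We declare failure when $h\sum\bar\nu_{ij}>1$. This is a valid overflow test. Indeed, $\bar\nu_{ij}\ge\nu_{ij}$, and if $\mu\le100B\ell$ then (6.2) gives

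$$h\sum\bar\nu_{ij}\le2e^2h\Gamma(\mu+B)<1.$$

If the test is passed, we propose $(i,j)$ with probability $h\bar\nu_{ij}$ and accept it with probability $\nu_{ij}/\bar\nu_{ij}$. The proposal is a mixture of three distributions:

1. Draw $i$ with weight $\bar z_i$, and then one of its $d_i$ neighbours uniformly.
2. Draw $j$ with weight $\bar z_j\sum_i\omega_{ij}$, and then $i$ with weight $\omega_{ij}$.
3. Draw $(i,j)$ with weight $\omega_{ij}\xi_{ij}$.

Binary trees of partial sums provide the totals, a sample, or a change of one weight in $O(\log N)$ operations.

It remains to count the alarms. As long as the overflow test is passed, $B/N\le\bar z_i\le1/(h\Gamma)=2000B\ell$, so $\rho_i$ stays in an interval of length $O(\ell)$. Between exchanges involving $i$, successive alarms move $\rho_i$ in the same direction, each by more than 1. There are thus $O(\ell(N+T))$ alarms in a cycle. Consequently every cycle costs $\tilde O(Z+\Gamma B/\delta)$ operations, whether or not $\|\hat z\|_1\le B$.

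**Stopping test**

Proposition 1 allows the result to be certified.

**Theorem 2.** *Given $q$, $\delta>0$, $B>0$ and $\tau\in(0,1)$, a randomized procedure uses $\tilde O(Z+\Gamma B/\delta)\log(2/\tau)$ operations, and either reports failure or returns $z>0$ with $\|z-\hat z\|_1\le\tau B$. If $\|\hat z\|_1\le B$, it fails with probability at most $1/4$.*

*Proof.* Put $Q=1+\Gamma B/\delta$ and $\tau'=\tau/(20Q^2)$. Run $k$ cycles, where $k$ is the least integer with $2^{3-k}\ell\le\tau'^2/10$. Compute $z=\Phi(z^k)$, and return it if

$$\|z\|_1\le2B,\qquad D(z,\Phi(z))\le\tau^2B/16.\tag{6.3}$$

Otherwise report failure. The cost is as stated.

Suppose that (6.3) holds. Proposition 1 gives $D(z,\hat z)\le\tau^2B/16$, and (2.3) gives $\|\hat z\|_1\le5B$. By (2.4), $\|z-\hat z\|_1\le\tau B$.

Now suppose that $\|\hat z\|_1\le B$ and that the event of Theorem 1 occurs. Then (2.3) and (2.4) give $\|z^k-\hat z\|_1\le\tau'B$. For every $w$,

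$$\|\log\Phi(w)-\log\hat z\|_\infty\le\Gamma\|w-\hat z\|_1/\delta.$$

Taking $w=z^k$ we get $\|\log z-\log\hat z\|_\infty\le Q\tau'$, and so $\|z-\hat z\|_1\le2Q\tau'B\le B/10$. Taking $w=z$ we then get $\|\log\Phi(z)-\log z\|_\infty\le3Q^2\tau'=3\tau/20$. Since $e^t-1-t\le t^2$ for $|t|\le1$,

$$D(z,\Phi(z))\le(3\tau/20)^2\cdot1.1B\le\tau^2B/16.$$

Thus (6.3) holds. ∎

## 7. Complexity estimates

### 7.1 Linear programs

**Theorem 3.** *Assume that (1.1) has an optimal pair $z^*$. Given only $A$, $b$, $c$ and $\varepsilon>0$, a randomized algorithm finds an $\varepsilon$-solution in $\tilde O(Z+\Gamma\|z^*\|_1/\varepsilon)$ expected operations.*

*Proof.* Suppose first that a number $S\ge\max(\|z^*\|_1,\varepsilon/\Gamma)$ is known. Put

$$\sigma=\frac\varepsilon{6\Gamma N},\qquad\Lambda=1+\log\frac S\sigma,\qquad\delta=\frac\varepsilon{4\Lambda},\qquad B=4S\Lambda.$$

Let $\hat z$ solve $F(z)+\delta\log(z/\sigma)=0$, which is (2.5) with a shifted vector $q$. By skew-symmetry and the optimality of $z^*$,

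$$\langle F(\hat z),\hat z-z^*\rangle=\langle F(z^*),\hat z-z^*\rangle\ge0.$$

Thus $\langle\log(\hat z/\sigma),\hat z-z^*\rangle\le0$, and (2.2) yields

$$D(z^*,\hat z)\le D(z^*,\sigma\mathbf 1)\le S\log(S/\sigma)+N\sigma\le S\Lambda.$$

By (2.3), $\|\hat z\|_1\le B$. Since $\log(B/\sigma)\le2\Lambda$, the equation for $\hat z$ gives

$$F_i(\hat z)\ge-\varepsilon/2\ \text{ for all } i,\qquad F_i(\hat z)\le0\ \text{ if }\hat z_i\ge\sigma.\tag{7.1}$$

Apply Theorem 2 with $\tau=\sigma/B$. In its output, replace by zero every entry not exceeding $2\sigma$, and call the result $z$. If $z_i>0$, then $\hat z_i>\sigma$. Moreover $\|z-\hat z\|_1\le3N\sigma$, so

$$\|F(z)-F(\hat z)\|_\infty\le3N\sigma\Gamma=\varepsilon/2.$$

Together with (7.1) this proves (2.1). The run succeeds with probability at least $3/4$ and costs $\tilde O(Z+\Gamma S/\varepsilon)$.

If $S$ is unknown, we try $S=2^k\varepsilon/\Gamma$ for $k=0,1,\dots$, and check (2.1) directly after each run. Run $k$ costs $Z+2^k$ times a polynomial in $k+\log N$. Let $k_0$ be the first index with $S\ge\|z^*\|_1$. Run $k_0+r$ is reached with probability at most $4^{-r}$. Summation gives the assertion. ∎

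For well scaled problems, the expected work per row or column is therefore $1/\varepsilon$ times a polylogarithmic factor. For this conclusion it suffices that the entries of $z^*$ be bounded on average.

### 7.2 Matrix games

The constraints that strategies sum to one are dense, and adding them to $A$ would increase $\Gamma$. We treat them by bisection instead.

**Theorem 4.** *Let $\max|a_{ij}|=1$ and $\varepsilon\in(0,1)$. A randomized algorithm finds probability vectors $x$ and $y$ with*

$$\max_i(Ax)_i-\min_j(A^Ty)_j\le\varepsilon\tag{7.2}$$

*in $\tilde O(Z+\Gamma/\varepsilon)$ expected operations. If each row and column has at most $d$ nonzeros, this is $\tilde O(Z+d^{3/2}/\varepsilon)$.*

*Proof.* Put $\delta=\varepsilon/(20\log(3N))$ and $\eta=\varepsilon/100$. Fix a trial value $v\in[-1,1]$. For $s\in R$ let $z=(x,y)$ solve

$$\delta\log x=(s+v)\mathbf 1-A^Ty,\qquad\delta\log y=(s-v)\mathbf 1+Ax.\tag{7.3}$$

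This is (2.5) for the matrix $-A$. Write $W(s)=\|z\|_1$.

If $z'$ corresponds to $s'>s$ and $W'=W(s')$, then skew-symmetry and the log-sum inequality give

$$(s'-s)(W'-W)=\delta\langle\log z'-\log z,\ z'-z\rangle\ge\delta(W'-W)\log(W'/W).$$

Hence

$$W(s')\le e^{(s'-s)/\delta}\,W(s).\tag{7.4}$$

The inner product of (7.3) with $z$ yields $\delta\sum z_i\log z_i=sW+v(\|x\|_1-\|y\|_1)$. Therefore

$$\delta\log\frac WN\le s+v\,\frac{\|x\|_1-\|y\|_1}W\le\delta\log W.\tag{7.5}$$

In particular $W(-2)<1$ and $W(2)>3$.

Apply Theorem 2 to (7.3) with $B=3$ and $\tau=\eta/3$. Assume for now that no call with $W(s)\le3$ fails. Call $s$ *low* if the procedure returns a vector of $\ell_1$ norm at most 2. A low point has $W(s)\le2+\eta$, and any other point has $W(s)\ge2-\eta$. Bisection on $[-2,2]$ produces a low point $s$ and a point $s'$ that is not low, with $0<s'-s\le\delta\eta$. By (7.4), $|W(s)-2|\le3\eta$.

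At this $s$, equation (7.3) and the left inequality of (7.5) give, componentwise,

$$Ax\le\frac{2v\|x\|_1}W+\delta\log(3N),\qquad A^Ty\ge\frac{2v\|y\|_1}W-\delta\log(3N).$$

Replacing $2/W$ by 1 causes an error of at most $3\eta$. Passing to the computed vectors $\tilde x,\tilde y$ adds at most $2\eta$. Thus

$$A\tilde x\le v\|\tilde x\|_1+\varepsilon/10,\qquad A^T\tilde y\ge v\|\tilde y\|_1-\varepsilon/10.$$

At least one of the two norms is $1/2$ or more. After normalization we have either a probability vector $x$ with $Ax\le v+\varepsilon/5$, or a probability vector $y$ with $A^Ty\ge v-\varepsilon/5$.

Now bisect on $v$, keeping a vector of the first kind at the upper end of the interval and one of the second kind at the lower end. For the initial interval $[-1,1]$ any probability vectors will do. When the interval has length at most $\varepsilon/2$, the two vectors satisfy (7.2).

The number of calls is polylogarithmic. Repeating each of them logarithmically many times makes our assumption true with probability at least $1/2$. Finally we check (7.2), and start again if it is violated. ∎

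### 7.3 Comparison with methods based on sweeps

The *graph* of a problem has vertices $1,\dots,N$, with $i$ and $j$ adjacent if $M_{ij}\ne0$. The *data at $i$* are $q_i$ and row $i$ of $M$. A method is *$R$-local* if its output $z_i$ is determined by $N$, $i$, shared random bits, and the data within distance $R$ of $i$. This includes $R$ rounds of communication between row and column processors, with arbitrary messages and arbitrary local computation.

The proof below is an indistinguishability argument, a technique applied to packing and covering problems in [13]. It uses the following expanders ([8]; see [10, Section 8]).

**Proposition 2.** *For every $K$ there is an 8-regular multigraph on a set $\Omega$ of $K^2$ vertices whose second largest adjacency eigenvalue is at most $5\sqrt2$.*

Consequently, if a function on $\Omega$ changes by at most $\varepsilon$ along each edge, its variance under the uniform distribution is at most $4\varepsilon^2/(8-5\sqrt2)\le5\varepsilon^2$.

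**Theorem 5.** *Let $K\ge4$ be a power of two. There are four problems (1.1) of the same dimensions, with $N=O(K^4)$, such that*

*(a) all data belong to $\{0,\pm\frac12,\pm1\}$, each row and column has at most 24 nonzeros, and each problem has an optimal pair in $\{0,1\}^N$;*

*(b) every $R$-local method with $R<K$ fails, with probability at least $1/4$ on one of these problems, to return a $\frac1{20}$-solution.*

*Proof.* We specify a skew-symmetric system by writing $F[w]$ for the component of $F$ that belongs to a variable $w$. Free variables are allowed. At the end, each free $w$ is split into $w^+-w^-$ with $F[w^\pm]=\pm F[w]$. This preserves skew-symmetry and does not shorten distances. Condition (2.1) then implies $|F[w]|\le\varepsilon$.

The problems are indexed by $\beta,\gamma\in\{0,1\}$. They have free variables $t_{ks}$, for $0\le k\le2K$ and $s\in\Omega$, and the following further parts.

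1. *Equalities.* For each $k$ and each edge $ss'$ of the expander other than a loop, there is a free variable with $F=t_{ks}-t_{ks'}$. For $k\in\{0,2K\}$ and each $s$, there is a free variable with $F=t_{ks}-\beta$.

2. *Trees.* For each $k<2K$ take a complete 4-ary tree of depth $H=\log_2K$ with leaf set $\Omega$, and denote the parent of $v$ by $\pi v$. Each leaf has variables $g_{ks},\lambda_{ks}\ge0$, and each internal vertex has free variables $p_v,r_v$. At a leaf, $r_s$ abbreviates $g_{ks}-t_{ks}$. We put
$$F[g_{ks}]=1-t_{k+1,s}+\lambda_{ks}+\tfrac12p_{\pi s},\qquad F[\lambda_{ks}]=1-g_{ks},$$
$$F[p_v]=r_v-\tfrac12\sum_{w:\,\pi w=v}r_w,\qquad F[r_v]=\tfrac12p_{\pi v}-p_v\quad(v\ne\text{root}).$$

3. *Root paths.* For each tree let $e_{-1}=p_{\rm root}$ and $e_0=r_{\rm root}$. Add free variables $e_1,\dots,e_{K+1}$, and put
$$F[e_j]=e_{j+1}-e_{j-1}\ \ (0\le j<K),\qquad F[e_K]=\gamma e_{K+1}-e_{K-1},\qquad F[e_{K+1}]=-\gamma e_K.$$

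4. *Balancing paths.* For each $t_{ks}$ with $k\ge1$ let $f_0=t_{ks}$. Add free variables $f_1,\dots,f_K$, and put
$$F[f_j]=f_{j+1}-f_{j-1}\ \ (1\le j<K),\qquad F[f_K]=-\beta-f_{K-1}.$$

The components $F[t_{ks}]$ have no constant term and are determined by skew-symmetry.

The graph is bipartite. In layer $k$, assign the parity of $k$ to $t$, $g$ and $r$, and the opposite parity to $p$, $\lambda$ and the variables of part 1. Let the parities alternate along the paths. Taking one class as $x$ and the other as $y$, we obtain a problem (1.1). It has $O(K^4)$ variables, each with at most 12 neighbours before splitting.

Set $t_{ks}=g_{ks}=\beta$ and $f_j=(-1)^j\beta$, and let all other variables vanish. Then $F[t_{0s}]=0$, and $F[t_{ks}]=g_{k-1,s}+f_1=0$ for $k\ge1$. The components of all other free variables vanish as well, while $F[g_{ks}]=F[\lambda_{ks}]=1-\beta$. This is an optimal pair, which proves (a).

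For (b), let $\varepsilon=1/20$. Suppose that for some value of the random bits the method returns $\varepsilon$-solutions of all four problems, and fix $\beta$.

If $\gamma=0$, the sum of $F[e_j]$ over $j=0,2,\dots,K$ equals $-p_{\rm root}$. If $\gamma=1$, the sum over $j=1,3,\dots,K+1$ equals $-r_{\rm root}$. Each sum has at most $K$ terms. Both root variables are at distance at least $K$ from the data that depend on $\gamma$, so their returned values do not depend on $\gamma$. Hence in every tree of problem $(\beta,0)$,

$$|p_{\rm root}|\le K\varepsilon,\qquad|r_{\rm root}|\le K\varepsilon.$$

Descending the tree with $|p_v|\le\frac12|p_{\pi v}|+\varepsilon$, we find $|p_{\pi s}|\le4\varepsilon$ for every leaf $s$. By (2.1),

$$g_{ks}\le1+\varepsilon,\qquad\text{and}\qquad t_{k+1,s}\ge1-3\varepsilon\ \text{ whenever } g_{ks}>0.\tag{7.6}$$

Denote averages over $s$ by a bar. The sum of $2^{-{\rm depth}(v)}F[p_v]$ over the internal vertices equals $r_{\rm root}-K(\bar g_k-\bar t_k)$. Its absolute value is at most $\varepsilon\sum_{j<H}2^j\le K\varepsilon$. Therefore

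$$|\bar g_k-\bar t_k|\le2\varepsilon.\tag{7.7}$$

We claim that $\bar t_k\ge\frac12$ implies $\bar t_{k+1}\ge\frac12$. Indeed, by (7.6) and (7.7), at least a quarter of the $g_{ks}$ are then positive, and $t_{k+1,s}\ge0.85$ for these $s$. If $\bar t_{k+1}<\frac12$, the variance of $t_{k+1,s}$ would be at least $0.35^2/4>5\varepsilon^2$. Part 1 and Proposition 2 exclude this.

For $\beta=1$ we have $\bar t_0\ge1-\varepsilon$, and so $\bar t_K\ge\frac12$. For $\beta=0$ we have $\bar t_{2K}\le\varepsilon$, and so $\bar t_K<\frac12$. But all variables $t_{Ks}$ are at distance at least $K$ from the data that depend on $\beta$, so they receive the same values in both cases. This is a contradiction. For every value of the random bits the method thus fails on at least one of the four problems, and (b) follows. ∎

**Remark.** The line search of [11] and the restart rules of later codes use global information. This does not by itself circumvent the bound. Place the four problems side by side in one program. Consider a deterministic method that initializes and updates all rows by one rule and all columns by another. The rules may use the coefficients at a vertex, its state, the states of its neighbours, and any quantities shared by all vertices, but not the index of the vertex. By induction, corresponding vertices of two blocks have equal states for as long as no differing data are within reach. The proof above therefore applies. Such a method needs $\Omega(N^{1/4})$ sweeps, and $\Omega(N^{5/4})$ operations if every sweep visits all nonzeros. By Theorem 3, $\tilde O(N)$ expected operations suffice for the same program.

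## 8. Conclusions

For a solvable linear program, the work needed to meet an absolute tolerance in every row and column splits into two terms, up to logarithmic factors. One is the cost of reading the data. The other depends only on the sparsity measure $\Gamma$, the $\ell_1$ norm of an optimal pair and the tolerance. For matrix games with bounded entries and bounded row and column counts, the second term does not depend on the size of the game.

The number of rounds of a local method cannot be made independent of size in the same way, even for well scaled problems. The saving comes from treating different entries of the matrix at different frequencies. We have not studied rounding errors or tested the method numerically, and its constants were chosen for ease of proof.

## References

[1] A. Alacaoglu, O. Fercoq and V. Cevher, "Random extrapolation for primal-dual coordinate descent", *Proc. ICML*, 2020.

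[2] A. Alacaoglu and Y. Malitsky, "Stochastic variance reduction for variational inequality methods", *Proc. COLT*, 2022.

[3] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Variance reduction for matrix games", *Proc. NeurIPS*, 2019.

[4] Y. Carmon, Y. Jin, A. Sidford and K. Tian, "Coordinate methods for matrix games", *Proc. FOCS*, 2020.

[5] S. Cen, Y. Wei and Y. Chi, "Fast policy extragradient methods for competitive games with entropy regularization", *Proc. NeurIPS*, 2021.

[6] R. Cole, C. Hertrich, Y. Tao and L.A. Végh, "A first order method for linear programming parameterized by circuit imbalance", arXiv:2311.01959.

[7] A. Defazio, F. Bach and S. Lacoste-Julien, "SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives", *Proc. NIPS*, 2014.

[8] O. Gabber and Z. Galil, "Explicit constructions of linear-sized superconcentrators", *Journal of Computer and System Sciences* 22 (1981) 407-420.

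[9] M.D. Grigoriadis and L.G. Khachiyan, "A sublinear-time randomized approximation algorithm for matrix games", *Operations Research Letters* 18 (1995) 53-58.

[10] S. Hoory, N. Linial and A. Wigderson, "Expander graphs and their applications", *Bulletin of the American Mathematical Society* 43 (2006) 439-561.

[11] M. Kallio, A. Ruszczyński and S. Salo, "A regularized Jacobi method for large-scale linear programming", working paper WP-93-61, IIASA, Laxenburg, 1993.

[12] F. Kittaneh and Y. Manasrah, "Improved Young and Heinz inequalities for matrices", *Journal of Mathematical Analysis and Applications* 361 (2010) 262-269.

[13] F. Kuhn, T. Moscibroda and R. Wattenhofer, "The price of being near-sighted", *Proc. SODA*, 2006.

[14] F. Lieder, "On the convergence rate of the Halpern-iteration", *Optimization Letters* 15 (2021) 405-418.

[15] H. Lu and J. Yang, "Nearly optimal linear convergence of stochastic primal-dual methods for linear programming", arXiv:2111.05530.

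[16] H. Lu and J. Yang, "An overview of GPU-based first-order methods for linear programming and extensions", arXiv:2506.02174.

[17] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems", *SIAM Journal on Optimization* 15 (2004) 229-251.

[18] B. Palaniappan and F. Bach, "Stochastic variance reduction methods for saddle-point problems", *Proc. NIPS*, 2016.

[19] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow", *Proc. STOC*, 2017.

[20] A. Sidford and K. Tian, "Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow", *Proc. FOCS*, 2018.
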